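\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\R{\mathbb{R}}
\def\bP{{\bf P}}
\def\bE{{\bf E}}
\def\cU{{\cal U}}
\def\sn{\mathsf{s}}
\def\tr{\mathop{\rm tr}}

\begin{document}

\title{\bf Mutually Killing Brownian Motions with Free Ends and the GOE Tracy--Widom Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brownian motions killed at a rate given by the Toda potential become the O'Connell process when they are conditioned to survive forever. We condition them to survive only up to a time $t$ and study their positions at that time. This gives a geometric lifting of the Gaussian orthogonal ensemble (GOE). The number $N$ of particles is assumed to be even, and there are no drifts. We express the survival probability from any initial configuration as an average of Whittaker functions with random imaginary indices. Under O'Connell's special entrance law we obtain a series of $N+1$ terms for a softened distribution function of the leftmost particle. We know no determinantal or Pfaffian form of this series. We prove nevertheless that, under this entrance law and for $t=\tau N$ with any fixed $\tau>0$, the leftmost particle has GOE Tracy--Widom fluctuations of order $N^{1/3}$. The centering and the scale are explicit sums over the roots of $\xi\tan\pi\xi=\pi/(2\tau)$.

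\vskip 0.3cm
\noindent{\bf Keywords} Mutually killing Brownian motions $\cdot$ The O'Connell process $\cdot$ Geometric lifting $\cdot$ Whittaker functions $\cdot$ Survival probability $\cdot$ Tracy--Widom distribution
\end{abstract}

\section{Introduction}
\subsection{Background}

Consider $N$ independent standard Brownian motions (BMs), and kill the system at the rate $a^{-2}\sum_{j=1}^{N-1}e^{-(x_{j+1}-x_j)/a}$ when its configuration is $x\in\R^N$. These are the mutually killing BMs of Katori \cite{Kat12a,Kat12}. In the limit $a\to0$ they become the vicious BMs, which die at the first collision. By Brownian scaling we may and do take $a=1$. The transition density is
\begin{equation}
Q_N(t,y|x)=\int_{\R^N}e^{-t|k|^2/2}\psi_{ik}(x)\psi_{-ik}(y)s_N(k)\,dk,
\label{Q}
\end{equation}
where $\psi_\nu$ is the class-one Whittaker function, normalized by Givental's integral as in \cite{Kat12}, and
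$s_N(k)=\{(2\pi)^NN!\}^{-1}\prod_{j<l}|\Gamma(i(k_j-k_l))|^{-2}$.
The survival probability $P_N(t,x)=\int Q_N(t,y|x)dy$ is asymptotically proportional to $t^{-N(N-1)/4}\psi_0(x)$ as $t\to\infty$ \cite{Kat12a}.

Conditioning on eternal survival gives the O'Connell process \cite{OCo12}. Let $\rho_j=j-(N+1)/2$. If the process starts from $-M\rho$ and $M\to\infty$, its density at time $t$ becomes $\psi_0(y)\vartheta_N(t,y)$, where
\begin{equation}
\vartheta_N(t,y)=\int_{\R^N}e^{-t|k|^2/2}\psi_{-ik}(y)s_N(k)\,dk.
\label{theta}
\end{equation}
This special entrance law is a geometric lifting of the Gaussian unitary ensemble (GUE). Borodin and Corwin \cite{BC14} found a Fredholm determinant for the expectation of the softened indicator
$$
\Theta(x)=\exp(-e^{-x})
$$
of the leftmost particle, and it yields GUE Tracy--Widom fluctuations when $t$ is proportional to $N$ \cite{BC14,BCF14}. Katori \cite{Kat12} showed that this determinant has rank $N$ and represented it by complex Brownian motions (CBMs) at the reciprocal time $1/t$. He asked why determinants occur in processes that are not determinantal.

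Vicious BMs have a second classical conditioning. If they start from the origin and are only required to survive up to time $t$, their free endpoints are distributed as GOE eigenvalues \cite{Fis84,KT02}. The extreme particle is then governed by the Tracy--Widom distribution $F_1$ \cite{TW96}. By Sasamoto \cite{Sas05} and Ferrari and Spohn \cite{FS05},
\begin{equation}
F_1(s)=\sum_{p=0}^\infty\frac{(-1)^p}{p!}\int_{(0,\infty)^p}\det_{1\le j,l\le p}[{\rm Ai}(x_j+x_l+s)]\,dx .
\label{F1}
\end{equation}

The present paper treats this conditioning for the mutually killing BMs. The closest earlier results concern half-space Whittaker measures \cite{OSZ14,BBC20}. These are built from a single Whittaker function and describe directed polymers, for which Imamura, Mucciconi and Sasamoto \cite{IMS22} obtained Fredholm Pfaffians and Tracy--Widom limits. Our measure is instead proportional to $\vartheta_N(t,y)dy$, and we know neither a polymer representation nor a Pfaffian formula for it. We show that the determinant (\ref{F1}) is nevertheless produced in the limit $N\to\infty$.

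\subsection{Main Results}

Throughout the paper $N=2n$ is even. We write $\Gamma(x\pm y)=\Gamma(x+y)\Gamma(x-y)$ and $\sn(z)=\pi^{-1}\sin\pi z$. For $k\in\R^m$ put
\begin{equation}
W_m(k)=\frac1{m!}\prod_{l=1}^m\frac{\cosh\pi k_l}{\pi}e^{-tk_l^2}
\prod_{j<l}(k_j^2-k_l^2)\frac{\sinh^2\pi k_j-\sinh^2\pi k_l}{\pi^2},
\label{W}
\end{equation}
$Z_m=\int W_m(k)dk$, and $\chi(w)=\prod_{l=1}^m\Gamma(w\pm ik_l)^{-1}$. For $h\in\R$ and $w=(w_1,\dots,w_p)$ let
\begin{align*}
D_p(w)&=\prod_{j<l}\frac{w_j-w_l}{w_j+w_l},\\
A_p(w)&=\prod_{j}e^{tw_j^2/2-hw_j}\Gamma(1-w_j)\prod_{j<l}\sn(w_j-w_l)\Gamma(1-w_j-w_l).
\end{align*}
Finally set $B_0=1$ and, for $1\le r\le n$,
\begin{equation}
B_{2r}(w)=\frac{A_{2r}(w)}{Z_n}\int_{\R^{n-r}}W_{n-r}(k)\prod_{j=1}^{2r}\chi(w_j)\,dk,
\qquad B_{2r-1}(w)=B_{2r}(w,0).
\label{B}
\end{equation}
We first give the exact formulas.

\begin{prop}\label{prop}
Let $N=2n$ and $t>0$.

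\noindent{\rm (a)} For every $x\in\R^N$,
\begin{equation}
P_N(t,x)=\int_{\R^n}W_n(k)\,\psi_{(ik_1,-ik_1,\dots,ik_n,-ik_n)}(x)\,dk .
\label{surv}
\end{equation}
{\rm (b)} Start the mutually killing BMs from $-M\rho$ and condition them to survive up to time $t$. As $M\to\infty$, the law of the configuration at time $t$ converges in total variation to $Z_n^{-1}\vartheta_N(t,y)dy$, and
\begin{equation}
Z_n=\frac{\prod_{l=1}^n(2l-2)!}{\pi^{n/2}2^{n(n-1)}}\;t^{-N(N-1)/4}\exp\Big(\frac{\pi^2N(N^2-1)}{24t}\Big).
\label{Z}
\end{equation}
{\rm (c)} Let $X(t)=(X_1(t),\dots,X_N(t))$ have this limit law. For $h\in\R$ and $0<\eta<1/2$,
\begin{equation}
\mathbb{E}[\Theta(X_1(t)+h)]=\sum_{p=0}^N\frac{(-1)^p}{p!}\int_{(\eta+i\R)^p}D_p(w)B_p(w)\prod_{j=1}^p\frac{dw_j}{2\pi i\,w_j}.
\label{series}
\end{equation}
\end{prop}

As usual we call $X_1$ the leftmost particle. For $\tau>0$ put $b=\pi/(2\tau)$. For $j=0,1,\dots$, let $\xi_j$ be the root of $\xi\tan\pi\xi=b$ in $(j,j+1/2)$, and define $f$ and $\sigma>0$ by
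\begin{equation}
f=\lim_{J\to\infty}\Big\{2\tau\sum_{j=0}^J(\xi_j-j)-\log J\Big\},\qquad
\sigma^3=\sum_{j=0}^\infty\frac{\xi_j(\xi_j^2+b^2)}{(\xi_j^2+b^2+b/\pi)^3}.
\label{const}
\end{equation}
Our main result is the following.

\begin{thm}\label{main}
Let $X(t)$ be as in Proposition \ref{prop}. For every $\tau>0$ and $s\in\R$,
$$
\lim_{N\to\infty,\ N\ {\rm even}}\mathbb{P}\Big[\frac{-X_1(\tau N)-fN}{\sigma N^{1/3}}\le s\Big]=F_1(s).
$$
\end{thm}

We add three comments.
\begin{description}
\item{(i)} The constants depend on the softening at leading order. Only as $\tau\to\infty$, where $\xi_0\sim(2\tau)^{-1/2}$ dominates both sums, do they reduce to the GOE values $f\sim\sqrt{2\tau}$ and $\sigma\sim\sqrt{\tau/2}$.
\item{(ii)} The index of a Whittaker function is the drift vector of an O'Connell process. In (\ref{surv}) the drifts are imaginary and random. They are the eigenvalues of an antisymmetric matrix BM at the reciprocal time $1/(2t)$.
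\item{(iii)} Cauchy's determinant $\det[1/(w_j+w_l)]$ equals $D_p(w)^2/\prod_j2w_j$, while (\ref{series}) displays only one factor $D_p$. The second one is created as $N\to\infty$ by the average over the drifts. This is the origin of the determinant in the present model.
\end{description}
Odd $N$, and observation times earlier than $t$, are not treated here.

The proof draws on several known ideas. The exact formulas start from the Bump--Friedberg identity \cite{Sta01,OSZ14}. A pairing of spectral variables as in (\ref{surv}) is familiar from growth with flat initial data \cite{LC12,OQR17}. The type A analogue of (\ref{W}) was studied by Claeys and Wang \cite{CW14}. We compute the kernel of (\ref{W}) by the CBM method of Katori and Tanemura \cite{KT13}. To sum the series we smear point charges and apply Jensen's inequality, a device from the theory of Coulomb gases (see, for example, \cite{Tho24}).

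Section 2 contains preliminaries on Whittaker functions and on the drifts. Proposition \ref{prop} is proved in Section 3, and Theorem \ref{main} in Section 4. Appendix A proves a standard random matrix estimate in the form needed here.

\section{Whittaker Functions and Imaginary Drifts}
\subsection{Class-One Whittaker Functions}

The function $\psi_\nu(x)$ is entire and symmetric in $\nu$. By Givental's integral, $\psi_\nu(x)/\psi_0(x)$ is a moment generating function in $\nu$, so $|\psi_\nu|\le\psi_{\Re\nu}$. By \cite[Eq.~(20)]{OCo12},
\begin{equation}
\lim_{M\to\infty}\psi_\nu(-M\rho)/\psi_0(-M\rho)=1
\label{ratio}
\end{equation}
for real $\nu$, and hence also for imaginary $\nu$. We use the following case of the Bump--Friedberg identity, proved by Stade \cite{Sta01}; see \cite[Section 5]{OSZ14} for Givental's normalization. If $\Re w_j<0$ for all $j$, then
\begin{equation}
\int_{\R^N}\psi_w(y)\Theta(y_1+h)\,dy=\prod_je^{-hw_j}\Gamma(-w_j)\prod_{j<l}\Gamma(-w_j-w_l).
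\label{BF}
\end{equation}

\subsection{Noncolliding Drifts at the Reciprocal Time}

Let $\bP_m$ be the probability measure $W_m(k)dk/Z_m$, with expectation $\bE_m$. Put
$$
b_l=(l-\tfrac12)\pi/t,\qquad Y(k)=\pi^{-2}\sinh^2\pi k,\qquad \Delta(x)=\prod_{j<l}(x_j-x_l).
$$
The function $Y(k)^{l-1}\cosh\pi k$ equals $(2\pi)^{2-2l}\cosh(2tb_lk)$ plus a combination of the $\cosh(2tb_jk)$ with $j<l$. Andr\'eief's identity therefore gives
$$
Z_n=\prod_{l=1}^n\frac{(2\pi)^{2-2l}e^{tb_l^2}}{\sqrt{\pi t}}\prod_{j<l}(b_l^2-b_j^2),
$$
which is (\ref{Z}). Moreover $W_m(k)\propto e^{-t|k|^2}\Delta(k^2)\det[\cosh(2tb_jk_l)]$. By the Harish-Chandra integral for $O(2m)$ \cite{PEDZ07}, the numbers $\pm ik_l$ under $\bP_m$ are the eigenvalues of a sum
\begin{equation}
\mathsf M=\mathsf A+\mathsf H
\label{matrix}
\end{equation}
of real antisymmetric $2m\times2m$ matrices. Here $\mathsf A$ is deterministic with eigenvalues $\pm ib_l$, and the entries of $\mathsf H$ above the diagonal are independent centered Gaussians of variance $1/(2t)$.

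Let $g$ be an even complex function of at most linear growth with $Z^g=\int W_ne^{\sum_lg(k_l)}dk\ne0$. For $w,w'\in\mathbb C^r$ define
$$
K_r^g(w,w')=\frac1{Z^g}\int W_{n-r}(k)\prod_{l=1}^{n-r}\Big\{e^{g(k_l)}\prod_{j=1}^r(w_j^2+k_l^2)(\sn(w_j')^2+Y(k_l))\Big\}dk .
$$
Write $K^g=K_1^g$ and $K=K^0$. Since $Z^g\neq0$, there are polynomials $p_1,\dots,p_n$ in $k^2$ and $q_1,\dots,q_n$ in $Y(k)$, of degrees less than $n$, that are biorthonormal for the weight $\pi^{-1}\cosh(\pi k)e^{-tk^2+g(k)}$. Expanding the two Vandermonde determinants in these bases and integrating gives $K^g(w,w')=\sum_jp_j(iw)q_j(iw')$ and
\begin{equation}
\Delta(w^2)\Delta(\sn(w')^2)K_r^g(w,w')=\det_{1\le j,l\le r}[K^g(w_j,w_l')].
\label{det}
\end{equation}

For $g=0$ the bases are explicit. Let $\Phi_j(z)=\prod_{l\le n,\,l\ne j}(z^2-b_l^2)/(b_j^2-b_l^2)$, and let $V+iV'$ be a CBM started at $0$ and observed at time $1/(2t)$. The martingale identity $E\,\Phi_j(b_l+V+iV')=\delta_{jl}$ shows that we may take
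$$
p_j(k)=\sqrt{t/\pi}\,e^{-tb_j^2}E\,\Phi_j(k+iV'),\qquad q_j(k)=\pi\cosh(2tb_jk)/\cosh\pi k.
$$
Consequently
\begin{equation}
K(w,w')=\frac{te^{-tw^2}}{\cos\pi w'}\int_0^\infty2\cosh(2tzw)\,e^{-tz^2}{\cal P}(z)\,dz,
\label{K}
\end{equation}
where ${\cal P}$ is the even polynomial of degree less than $N$ that interpolates $e^{tz^2}\cosh(2tzw')$ at $z=\pm ib_1,\dots,\pm ib_n$.

\subsection{Limit Density of the Drifts}

In the rest of this section, in Section 4 and in the appendix, $t=\tau N$ and $N$ is large. The constants $c,C>0$ may depend on $\tau$ and $s$, and may change from line to line.

Let $\mu$ be the measure of mass $1/\tau$ such that $\tau\mu$ is the free convolution of the uniform law on $[-b,b]$ with the semicircle law of variance $1/(2\tau)$. Put
$$
G(w)=\int\frac{\mu(dk)}{w+ik},\qquad H(z)=z-\frac1{2\pi}\int_{-b}^b\frac{dx}{z+ix}=z-\frac1\pi\arctan\frac bz .
$$
We use Biane's description \cite{Bia97} of such convolutions, rotated by a right angle. Let
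$$
v(y)=\inf\Big\{x>0:\frac1{2\pi}\int_{-b}^b\frac{dx'}{x^2+(y+x')^2}\le1\Big\}.
$$
Then $H$ maps the domain
$$
{\cal D}=\{z:\Re z>0,\ \Re H(z)>0\}=\{x+iy:x>v(y)\}
$$
conformally onto $\{\Re w>0\}$, and homeomorphically on the closures. Its inverse is $\xi(w)=w+G(w)/2$, and $\mu$ has the density $(2/\pi)\Re\xi(ik)$.

In our case $v$ is even and nonincreasing in $|y|$, and it is positive exactly when $y^2<b^2+b/\pi$. So the density of $\mu$ is even and nonincreasing in $|k|$, and its support is a compact interval. Note that $\xi(j)=\xi_j$. Since $H'(\xi_0)>0$, the function $\xi$ continues analytically to a neighborhood of $0$. With $\Psi=\Gamma'/\Gamma$, define $S$ by $S(0)=0$ and
\begin{equation}
S'(w)=2\xi(w)-w-\int\Psi(1+w+ik)\,\mu(dk).
\label{S}
\end{equation}
For $\epsilon\ge0$ let
\begin{equation}
u_\epsilon(x)=-2\log|\Gamma(\epsilon+ix)|=\log(\epsilon^2+x^2)+u_{1+\epsilon}(x).
\label{u}
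\end{equation}
For $\Re w>0$ we have $S'(w)=w-\int\Psi(w+ik)\mu(dk)$. Hence
\begin{equation}
\Re S(\epsilon+iy)=\tfrac12\{\epsilon^2-y^2+u_\epsilon*\mu(y)\}+{\rm const},\qquad\epsilon\ge0.
\label{ReS}
\end{equation}

\begin{lem}\label{lemS}
{\rm (a)} Near $0$ the function $S$ is odd, and $\tau S(w)=fw+\sigma^3w^3/3+O(w^5)$.

\noindent{\rm (b)} $\Re S'(iy)$ is strictly decreasing in $|y|$.

\noindent{\rm (c)} There is $\alpha\in(0,1]$ such that $|S'(w)-S'(w')|\le C|w-w'|^\alpha$ whenever $\Re w,\Re w'\ge0$ and $|w-w'|\le1$.
\end{lem}

\begin{proof}
(a) Let $w>0$ be small. Take a thin loop around $i\,{\rm supp}\,\mu$ that leaves $w+\mathbb Z$ outside, and let ${\cal C}$ be its image under $z\mapsto z+G(z)/2$. This curve surrounds $[-ib,ib]$ and $(-\xi_0,\xi_0)$. By Cauchy's formula,
\begin{equation}
\int\pi\cot\pi(w+ik)\,\mu(dk)=-\frac1{2\pi i}\oint_{\cal C}2z\,d\log\sin\pi(w-H(z)).
\label{cot}
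\end{equation}
Here
$$
\sin\pi(w-H(z))=\frac{z\sin\pi(w-z)+b\cos\pi(w-z)}{\sqrt{z^2+b^2}}.
$$
If $2z$ is replaced by $1$, the contour integral in (\ref{cot}) vanishes. So the numerator has exactly one zero inside ${\cal C}$. As $H$ is odd, this zero is $-\xi(-w)\in(-\xi_0,0)$, and (\ref{cot}) equals $2\xi(-w)$. The identity $\Psi(1+z)-\Psi(1-z)=1/z-\pi\cot\pi z$ now gives $S'(w)=S'(-w)$.

The partial fraction expansion of $\Psi$ gives
$$
S'(w)=w+\lim_{J\to\infty}\Big\{2\sum_{j=0}^J(\xi(w+j)-w-j)-\tau^{-1}\log J\Big\}.
$$
Thus $\tau S'(0)=f$. Since $\xi''=-H''(\xi)/H'(\xi)^3$, we also get $\tau S'''(0)/2=\tau\sum_j\xi''(j)=\sigma^3$.

(b) The function $\Re\Psi(1+ix)$ is even and strictly increasing in $|x|$. So is its convolution with $\mu$, which is a mixture of uniform measures on symmetric intervals. The term $2\Re\xi(iy)$ is nonincreasing in $|y|$.

(c) The function $H$ is holomorphic and nonconstant near $\overline{\cal D}$, and $H'\to1$ at infinity. Its inverse is therefore uniformly H\"older continuous at distances at most $1$. The other terms in (\ref{S}) are Lipschitz.
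\end{proof}

\subsection{Linear Statistics}

For an even smooth function $g$ put
$$
L[g]=\sum_lg(k_l)-\frac t2\int g\,d\mu,\qquad\|g\|=|g(0)|+\sum_{j=1}^8\|g^{(j)}\|_\infty .
$$
Appendix A shows that
\begin{equation}
|\bE_mL[g]|\le C(1+|m-n|)\|g\|,\qquad|m-n|\le n/2.
\label{mean}
\end{equation}
From now on let
$$
\eta=N^{-1/3},\qquad\cU=\{w:\Re w\ge\eta/2,\ |w|\le2\eta\log^2N\}.
$$
For the functions $u_\epsilon$, and the functions $F_\epsilon$ of Section 4.3, an argument $x\pm y$ means the \emph{sum} of the two values. In particular the pair factor in (\ref{W}) is $\exp u_0(k_j\pm k_l)$.

\begin{lem}\label{conc}
{\rm (a)} For real $g$, $\log\bE_ne^{L[g]}\le C(1+\|g-g(0)\|)^2$.

\noindent{\rm (b)} Let $w\in\cU$, $w'\in\cU\cup\{0\}$ and $|w|,|w'|\le\omega_*\eta$, where $1\le\omega_*\le2\log^2N$. Let $\tilde\bE$ be either $\bE_n$ or the expectation for the probability measure proportional to $|\chi(w)\chi(w')|\,\bP_{n-1}$. For complex $g$ with $\omega_*\|g\|\le1$,
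$$
\tilde\bE\,|e^{L[g]}-1|\le C\omega_*\|g\|.
$$
\end{lem}

\begin{proof}
By symmetry we may work on the convex set $0<k_1<\dots<k_m$, where $m=n$ or $n-1$. The function $u_0$ is concave on $(0,\infty)$, and $u_\epsilon''\le CN^{2/3}$ for $\eta/2\le\epsilon\le1$. So each density under consideration is $e^{-{\cal V}}$ with $\nabla^2{\cal V}\ge t$. For such densities $\log Ee^{\varphi-E\varphi}\le\|\varphi\|_{\rm Lip}^2/(2t)$ \cite{Led01}. Thus, for real $g$, $L[g]$ is sub-Gaussian about its mean on the scale $C\|g'\|_\infty$. Under $\bP_n$ we have $L[1]=0$. With (\ref{mean}) this proves (a), and (b) for $\bE_n$.

It remains to show that $|\tilde\bE L[g]|\le C\omega_*\|g\|$ in the tilted case. Treating real and imaginary parts separately, and adding and subtracting $2\|g\|\sqrt{1+k^2}$, we may assume that $g$ is nonnegative and increasing on $(0,\infty)$.

Let $\langle\varpi\rangle_m$ be the mean of $\sum_lg(k_l)$ when $\bP_m$ is tilted by $\prod_l\varpi(k_l)$, $\varpi\ge0$. All these densities are log-supermodular. By the FKG inequality \cite{KR80}, $\langle\varpi\rangle_m$ does not decrease when $\varpi$ is multiplied by a nonnegative increasing function. Conditioning on the lowest point $k_0$ multiplies the weight of the other points by $(k^2-k_0^2)_+(Y(k)-Y(k_0))_+$. This is $k^2Y(k)=e^{2u_0(k)}$ times an increasing function, so
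$$
\langle\varpi\rangle_{m+1}\ge\langle\varpi e^{2u_0}\rangle_m.
$$
For $k>0$ we have $u_0'(k)\ge\pi+1/k$ and $|u_\epsilon'(k+y)|\le C+(2+|y|/\epsilon)/k$. Hence our tilt $\varpi$ satisfies $|(\log\varpi)'|\le2qu_0'$ for an integer $q\le C\omega_*$. Therefore
$$
\langle1\rangle_{n-1-q}\le\langle\varpi e^{2qu_0}\rangle_{n-1-q}\le\langle\varpi\rangle_{n-1}\le\langle e^{2qu_0}\rangle_{n-1}\le\langle1\rangle_{n-1+q},
$$
and (\ref{mean}) completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop}}

Let the pair $(q(y),\varphi(w))$ be either $(Q_N(t,y|x),\psi_{-w}(x))$ or $(\vartheta_N(t,y),1)$. By (\ref{ratio}) and dominated convergence,
\begin{equation}
Q_N(t,y|-M\rho)/\psi_0(-M\rho)\to\vartheta_N(t,y),\qquad M\to\infty,
\label{pointwise}
\end{equation}
so $q\ge0$ in both cases. In (\ref{Q}) or (\ref{theta}) put $w=-ik$ and move all contours to $\Re w_j=-\delta$, where $0<\delta<\eta$. The Gaussian factors justify this and the later contour shifts. By Fubini's theorem, (\ref{BF}) and $1/\Gamma(\pm z)=-z\,\sn(z)$,
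$$
I:=\int q(y)\Theta(y_1+h)dy=\frac1{N!}\int_{(-\delta+i\R)^N}D_N(w)A_N(w)\varphi(w)\prod_j\frac{dw_j}{2\pi i\,w_j}.
$$
The function $A_N\varphi$ is antisymmetric, and holomorphic for $\Re w_j<1/2$. By Schur's identity, $D_N={\rm Pf}[(w_j-w_l)/(w_j+w_l)]$. Hence $I=\Omega^{\otimes n}(A_N\varphi)/n!$, where $\Omega$ acts on antisymmetric functions of two variables by
$$
\Omega A=\frac12\iint_{(-\delta+i\R)^2}\frac{(w-w')A(w,w')}{ww'(w+w')}\frac{dw\,dw'}{(2\pi i)^2}.
$$
Move $w$ to $\eta+i\R$, crossing the poles $w=0$ and $w=-w'$. The residues are regular at $w'=0$ because $A(0,0)=0$. Then move $w'$ to $\eta+i\R$, crossing $w'=0$. This gives $\Omega=\Omega_2+\Omega_1+\Omega_0$, where $\Omega_2$ is the same double integral over $(\eta+i\R)^2$, and
$$
\Omega_1A=-\int_{\eta+i\R}A(w,0)\frac{dw}{2\pi i\,w},\qquad
\Omega_0A=\int_\R\frac{A(ik,-ik)}{ik}\frac{dk}{2\pi}.
$$

Expand $\Omega^{\otimes n}$ and collect the terms with $n-r$ factors $\Omega_0$. We have
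$$
\frac{A_2(ik,-ik)}{2\pi ik}=\frac{\cosh\pi k}{\pi}e^{-tk^2}.
$$
Since $\sn(z)\Gamma(1-z)=1/\Gamma(z)$, the factors of $A_N$ that couple a variable $w$ to a pair $(ik,-ik)$ multiply to $1/\Gamma(w\pm ik)$. So the $\Omega_0$'s produce the weight $W_{n-r}(k)\prod_j\chi(w_j)$. By antisymmetry $\Omega_1$ occurs at most once. Now use Schur's identity in reverse, together with $D_{2r}(w,0)=D_{2r-1}(w)$. For $\varphi=1$, the terms without $\Omega_1$ give $Z_n$ times the term $p=2r$ of (\ref{series}), and those with $\Omega_1$ give $Z_n$ times the term $p=2r-1$.

For either choice of $\varphi$, the terms with $r\ge1$ are $O(e^{-\eta h})$ as $h\to\infty$. Monotone convergence then gives (\ref{surv}) and $\int\vartheta_N(t,y)dy=Z_n$. This proves (a) and (c). By (\ref{surv}) and (\ref{ratio}), $P_N(t,-M\rho)/\psi_0(-M\rho)\to Z_n$. Part (b) follows from (\ref{pointwise}) and Scheff\'e's lemma. \qed

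\section{Proof of Theorem \ref{main}}

We use (\ref{series}) with $\eta=N^{-1/3}$ and $h=fN+s\sigma N^{1/3}$. By Lemma \ref{lemS}(a), uniformly for $w=\eta\omega\in\cU$,
\begin{equation}
tS(w)-hw=\sigma^3\omega^3/3-s\sigma\omega+o(1).
\label{cubic}
\end{equation}

\subsection{Asymptotics of the Kernel}

Put ${\cal E}(w,w')=2t\int_{-w'}^w\xi(z)dz-tw^2$ and $\widehat K^g=e^{-{\cal E}}K^g$.

\begin{lem}\label{kernel}
Uniformly for $w,w'\in\cU$,
$$
\widehat K(w,w')=\frac{1+o(1)}{4(w+w')},\qquad\widehat K(w,0)=\frac{1+o(1)}{2w},\qquad K(0,0)\le CN.
$$
\end{lem}

\begin{proof}
Let $\Pi(z)=\prod_{l=1}^n(z^2+b_l^2)$ and $\phi(z)=\frac1{2\pi}\int_0^b\log(z^2+x^2)dx-z^2/2$. Then $\phi'=-H$. By the midpoint rule,
$$
e^{-tz^2}\Pi(z)=e^{2t\phi(z)+O(1/N)}\quad\mbox{uniformly for }\Re z\ge c.
$$
The functions $\phi(z)+wz$ and $-\phi(\zeta)+w'\zeta$ have the critical points $z_*=\xi(w)$ and $\zeta_*=\xi(-w')$, both close to $\xi_0$.

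In (\ref{K}) integrate from $0$ to $i\Im z_*$ and then horizontally through $z_*$. This path meets the line $\zeta_*+i\R$ at one point $z_\times$. Apply Hermite's interpolation formula for ${\cal P}$ on the boundary of the strip $|\Re\zeta|<\Re\zeta_*$. The integral in (\ref{K}) becomes
\begin{align}
&\int_0^{z_\times}2\cosh(2tzw)\cosh(2tzw')\,dz\nonumber\\
&\quad+\int dz\int_{\zeta_*+i\R}\frac{d\zeta}{2\pi i}\,
\frac{4\zeta\cosh(2tzw)\cosh(2t\zeta w')}{z^2-\zeta^2}\,\frac{e^{-tz^2}\Pi(z)}{e^{-t\zeta^2}\Pi(\zeta)}.
\label{double}
\end{align}
The singularity at $z=\zeta=z_\times$ is integrable. Since $|\Pi(z)|\le\Pi(|z|)$, $\Pi$ increases on $(0,\infty)$ and $\phi(0+)<\phi(\xi_0)$, a small fixed neighborhood of $z=0$ makes an exponentially small relative contribution to the double integral.

We have $\Re H'\ge1$ near the positive axis, and $\Im H(\zeta)/\Im\zeta\ge1$ for nonreal $\zeta$ with $\Re\zeta>0$. So on the rest of the contours, the real part of
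$$
T(z,\zeta)=\phi(z)+wz-\phi(\zeta)+w'\zeta
$$
is at most $\Re T(z_*,\zeta_*)-c|z-z_*|^2-c|\zeta-\zeta_*|^2$. Also $T(z_*,\zeta_*)=\int_{-w'}^w\xi(z)dz$. For $w=w'=0$ this shows that (\ref{double}) is bounded, and so $K(0,0)\le CN$.

In the other cases $z_*-\zeta_*=(w+w')/H'(\xi_0)+O(\eta^2\log^4N)$. Its real part is at least $c\eta$, which is much larger than the Gaussian width $N^{-1/2}$. The first integral in (\ref{double}) is $O(|e^{2tT(z_\times,z_\times)}|)$. It is thus smaller than $|e^{2tT(z_*,\zeta_*)}|$ by a factor $e^{-cN^{1/3}}$. In the double integral, the exponentials $e^{-2tzw}$ and, if $w'\ne0$, $e^{-2t\zeta w'}$ contribute relative amounts $O(e^{-cN^{2/3}})$. For $w'\ne0$, Laplace's method therefore evaluates (\ref{double}) as
$$
(1+o(1))\frac{1}{2tH'(\xi_0)}\,\frac{e^{2tT(z_*,\zeta_*)}}{2(z_*-\zeta_*)}=(1+o(1))\frac{e^{2tT(z_*,\zeta_*)}}{4t(w+w')}.
$$
For $w'=0$ the two exponentials in $\cosh(2t\zeta w')$ coincide, which doubles the result.
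\end{proof}

\subsection{Terms of Low Order}

We need a bound on $D_p$. For $w_j\in\eta+i\R$ let $D_p^*=\prod_{j<l}|w_j-w_l|/|w_j+\bar w_l|\le1$. Gram's inequality for the functions $e^{-w_jx}\in L^2(0,\infty)$ gives $|\det[1/(w_j+w_l)]|\le\det[1/(w_j+\bar w_l)]$. By Cauchy's formula for both determinants,
\begin{equation}
|D_p(w)|\le D_p^*(w)\prod_j(|w_j|/\eta)^{1/2}.
\label{gram}
\end{equation}

\begin{lem}\label{local}
{\rm (a)} For fixed $p$ and $\omega\in(1+i\R)^p$,
$$
B_p(\eta\omega)\to2^{-p}D_p(\omega)\prod_je^{\sigma^3\omega_j^3/3-s\sigma\omega_j}.
$$
{\rm (b)} If $p\le\log^2N$, $\omega\in(1+i\R)^p$ and $|\Im\omega_j|\le\log^2N$ for all $j$, then
$$
|D_p(\omega)B_p(\eta\omega)|\le C^pp^{3p/4}\prod_je^{-c|\omega_j|^2}.
$$
\end{lem}

\begin{proof}
Take $p\le\log^2N$ arguments $\eta\omega_j\in\cU$, and put $\omega_*=\max\{1,|\omega_1|,\dots,|\omega_p|\}$. Name the arguments $w_1,\dots,w_r,w_1',\dots,w_r'$, adding $w_r'=0$ if $p$ is odd. The two Vandermonde factors of (\ref{W}) suggest the splitting
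\begin{align*}
\frac1{\Gamma(w\pm ik)\Gamma(w'\pm ik)}&=(w^2+k^2)(\sn(w')^2+Y(k))\,e^{g_{w,w'}(k)},\\
g_{w,w'}(k)&=-\int_{-w'}^w\{\Psi(1+z+ik)+\Psi(1+z-ik)\}dz .
\end{align*}
Put $g=\sum_jg_{w_j,w_j'}$. Then $B_p=A_{2r}\,(Z^g/Z_n)\,K_r^g$. The tilt is small, since $\|g\|\le Cp\omega_*\eta$. By Lemma \ref{conc}(b), $\bE_ne^{L[g]}=1+o(1)$, and in particular $Z^g\ne0$.

By (\ref{S}) and the oddness of $S$,
\begin{equation}
{\cal E}(w,w')+\frac t2\int g_{w,w'}d\mu=tS(w)+tS(w')-\frac t2(w^2+w'^2).
\label{ES}
\end{equation}
Apply (\ref{det}), and note that ${\cal E}$ is a function of $w$ plus a function of $w'$. Replacing every $\sn(z)$ by $z$ and every $\Gamma(1-z)$ by $1$ costs a total factor $1+o(1)$. We obtain
\begin{align}
B_p(\eta\omega)&=(1+o(1))\,R\,\det_{1\le j,l\le r}[\widehat K^g(w_j,w_l')]\prod_{j=1}^pe^{tS(\eta\omega_j)-h\eta\omega_j},\label{Bloc}\\
R&=\frac{\prod_{j,l}(w_j-w_l')}{\prod_{j<l}(w_j+w_l)(w_j'+w_l')}.\nonumber
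\end{align}

Next we remove the tilt from the entries. Let $(w,w')$ be one of the pairs $(w_j,w_l')$, and let $\widehat\chi(w)=\chi(w)e^{tw^2/2-tS(w)}$. By (\ref{ES}),
$$
\widehat K^g(w,w')\,\bE_ne^{L[g]}=\frac{Z_{n-1}}{Z_n}\bE_{n-1}\big[\widehat\chi(w)\widehat\chi(w')e^{L[g-g_{w,w'}]}\big].
$$
The same formula holds with $g$ replaced by $0$, for all $w\in\cU$ and $w'\in\cU\cup\{0\}$. Put $J(w,w')=(Z_{n-1}/Z_n)\bE_{n-1}|\widehat\chi(w)\widehat\chi(w')|$. Lemma \ref{conc}(b) gives
\begin{equation}
\widehat K^g(w,w')\,\bE_ne^{L[g]}=\widehat K(w,w')+O(p\omega_*^2\eta)J(w,w').
\label{pert}
\end{equation}
If $w'=\bar w$, or if $w$ and $w'$ are real, then $\widehat\chi(w)\widehat\chi(w')\ge0$, and the same lemma gives $\widehat K=(1+o(1))J$. By Lemma \ref{kernel}, $J(w,\bar w)\le C/\eta$ and $J(0,0)=K(0,0)\le C/\eta^3$. The Cauchy--Schwarz inequality and (\ref{pert}) now yield
\begin{equation}
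|\widehat K^g(w,w')|\le C/\eta\quad(w'\ne0),\qquad|\widehat K^g(w,0)|\le Cp\omega_*^2/\eta .
\label{entries}
\end{equation}

(a) By (\ref{cubic}), (\ref{Bloc}) and (\ref{entries}), the holomorphic functions $B_p(\eta\omega)$ are locally bounded on $\{\Re\omega_j>1/2\}$, uniformly in large $N$. For real $\omega$, (\ref{pert}) gives $\widehat K^g=(1+o(1))\widehat K$. Moreover $R\det[1/(w_j+w_l')]=D_p(\omega)$ by Cauchy's formula. So Lemma \ref{kernel} proves (a) for real $\omega$, and Vitali's theorem extends it to complex $\omega$.

(b) Since $|B_p|$ is symmetric, we may name the $p$ nonzero arguments so that $\Im w_1\le\Im w_1'\le\Im w_2\le\cdots$. Among these arguments,
$$
|w_j-w_l'|\le|w_j-w_l|\quad(l<j),\qquad|w_j-w_l'|\le|w_{j-1}'-w_l'|\quad(2\le j\le l).
$$
The remaining factors $|w_1-w_l'|$ are at most $2\eta\omega_*$. For odd $p$, the argument $w_r'=0$ contributes $\prod_{j\le r}w_j/\prod_{j<r}w_j'$ to $R$. Applying (\ref{gram}) to each of the two groups, we get $|R|\le(2\eta\omega_*)^r\prod_j|\omega_j|^{3/2}$. By Hadamard's inequality and (\ref{entries}), the determinant in (\ref{Bloc}) is at most $(C/\eta)^rr^{r/2}p\omega_*^2$ in modulus. Now use $\omega_*^{r+2}\le(r+2)!\,e^{\omega_*}$, (\ref{cubic}) and (\ref{gram}).
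\end{proof}

\subsection{A Bound for All Terms}

\begin{lem}\label{global}
For $1\le p\le N$ and $w_j=\eta+iy_j$ with $y_j\in\R$,
$$
|B_p(w)|\le N^{Cp}e^{Cp^2\eta^2}\prod_{j=1}^p\exp\big(-cN\eta\min\{y_j^2,1\}-|y_j|\big).
$$
\end{lem}

\begin{proof}
The factors $\chi(w_j)$ in (\ref{B}) act on the drifts like $r$ smeared particles. We compare them with the $r$ point particles that are missing from $W_{n-r}$.

\emph{Step 1: smearing.} Let $\theta$ be a smooth even function with $0\le\theta\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $\delta\in(0,1)$ be a constant, chosen in Step 4. For $0<\epsilon\le\eta$ put
$$
\mathsf p_\epsilon(x)=\frac{\epsilon}{\pi(\epsilon^2+x^2)},\qquad\beta_\epsilon(x)=(\mathsf p_\epsilon(x)+c_\epsilon)\theta(x/\delta),
$$
where $c_\epsilon\ge0$ makes $\beta_\epsilon$ a probability density. Then $c_\epsilon\le C\epsilon/\delta^2$ and
\begin{equation}
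\int|x|^{1+\alpha}\beta_\epsilon(x)dx\le C\epsilon\delta^\alpha,
\label{moment}
\end{equation}
with $C$ independent of $\delta$. The variance $v_\epsilon$ of $\beta_\epsilon$ is $O(\epsilon)$. The function $\mathsf p_\epsilon-\beta_\epsilon$ and each of its derivatives are $O(\epsilon/(1+x^2))$. For $0\le\kappa\le\eta$, (\ref{u}) gives
$$
F_{\epsilon,\kappa}:=u_{\epsilon+\kappa}-u_\kappa*\beta_\epsilon
=\log(\kappa^2+x^2)*(\mathsf p_\epsilon-\beta_\epsilon)+u_{1+\epsilon+\kappa}-u_{1+\kappa}*\beta_\epsilon .
$$
Write $F_\epsilon=F_{\epsilon,0}$. All derivatives of $\Psi$ are bounded on $\Re z\ge1/2$, and $\partial_\kappa\log(\kappa^2+x^2)=2\pi\mathsf p_\kappa$. It follows that $\|F_\epsilon\|=O(\epsilon)$ and $\partial_\kappa F_{\epsilon,\kappa}=O(\epsilon)$. Hence, uniformly on $\R$,
\begin{equation}
u_0*\beta_\eta*\beta_\eta+2F_\eta*\beta_\eta=u_{2\eta}-F_{\eta,\eta}+F_\eta*\beta_\eta=u_{2\eta}+O(\eta^2).
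\label{twice}
\end{equation}

\emph{Step 2: inserting particles.} Let $r=\lceil p/2\rceil$ and $\epsilon_j=\eta$ for $j\le p$. If $p$ is odd, put $\epsilon_{2r}=1/N$ and $y_{2r}=0$. Let $U\ge0$ be a smooth even function that vanishes on ${\rm supp}\,\mu$ and equals $\Lambda|k|$ for large $|k|$. The constant $\Lambda\ge1$ is chosen last. Since $u_0(k)\le u_{1/N}(k)+C(1+|k|)/N$, we have $|B_p|\le C|A_{2r}|R^*$, where
$$
R^*=\frac1{Z_n}\int W_{n-r}(k)\exp\sum_l\Big\{\frac12\sum_{j=1}^{2r}u_{\epsilon_j}(y_j\pm k_l)+U(k_l)\Big\}dk .
$$
Set
$$
g(k)=\frac12\sum_{j=1}^{2r}F_{\epsilon_j}(y_j\pm k)+U(k),\qquad\bar\beta(x)=\frac1{2r}\sum_{j=1}^{2r}\beta_{\epsilon_j}(x-y_j).
$$
Then $\bar\beta\le CN$, and the expression in braces equals $g(k_l)+r\int u_0(x\pm k_l)\bar\beta(x)dx$. In the integral defining $\bE_ne^{\sum g(k_l)}$, fix $n-r$ of the variables. Apply Jensen's inequality to the other $r$, with respect to the density $\bar\beta^{\otimes r}$. This gives
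\begin{align*}
\log\bE_ne^{\sum g(k_l)}\ge{}&\log R^*-Cp\log N+r\int(g(x)-tx^2)\bar\beta(x)dx\\
&+\binom r2\iint u_0(x\pm x')\bar\beta(x)\bar\beta(x')dx\,dx'.
\end{align*}
By Lemma \ref{conc}(a), the left side is at most $\frac t2\sum_jF_{\epsilon_j}*\mu(y_j)+C(1+p\eta)^2$.

Write $\lesssim$ for an inequality that holds up to an additive error
$$
Cp\log N+Cp^2\eta^2+C_1\sum_j|y_j|,
$$
with $C_1$ independent of $\Lambda$. We have $|u_0*\beta_{\epsilon_j}*\beta_{\epsilon_l}(y)|\le C(\log N+|y|)$. So within this error we may replace $\binom r2$ by $r^2/2$ and, for odd $p$, drop all terms containing the index $2r$. Using (\ref{twice}), we find
\begin{equation}
\log R^*\lesssim\sum_{j=1}^p\Big\{\frac t2\big(y_j^2+v_\eta+F_\eta*\mu(y_j)\big)-\frac\Lambda2|y_j|\Big\}-\frac18\sum_{j,l=1}^pu_{2\eta}(y_j\pm y_l).
\label{Rstar}
\end{equation}

\emph{Step 3: two-body terms.} Since $|\sn(ix)|=|x|e^{u_1(x)}$,
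\begin{align}
\log|A_{2r}|\lesssim{}&\sum_{j=1}^p\Big\{\frac t2(\eta^2-y_j^2)-h\eta\Big\}+\sum_{j<l\le p}\log|y_j-y_l|\nonumber\\
&+\sum_{j,l=1}^p\Big\{\frac12u_1(y_j-y_l)-\frac14u_{1-2\eta}(y_j+y_l)\Big\}.
\label{Abound}
\end{align}
Add (\ref{Rstar}) and (\ref{Abound}), and split $u_{2\eta}$ by (\ref{u}). The logarithmic two-body terms are $\lesssim\frac12\log(|D_p|D_p^*)$, and this is $\lesssim0$ by (\ref{gram}). For the other terms use $u_{1-2\eta}=2u_1-u_{1+2\eta}+O(\eta^2)$. With $\tilde u=\frac12u_1-\frac18u_{1+2\eta}$, they equal, up to $O(p^2\eta^2)$,
$$
\sum_{j,l}\{\tilde u(y_j-y_l)-\tilde u(y_j+y_l)\}
=-2\int_0^\infty\Big(\sum_j\sin y_jz\Big)^2\frac{e^{-z}(1-\frac14e^{-2\eta z})}{z(1-e^{-z})}dz\le0.
$$
Here we used
$$
u_\kappa(x)-u_\kappa(0)=2\int_0^\infty(1-\cos xz)\frac{e^{-\kappa z}}{z(1-e^{-z})}dz,\qquad\kappa>0.
$$
Only the one-body terms remain. By (\ref{ReS}) they give
\begin{align}
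\log|B_p|&\lesssim\sum_{j=1}^p\Big\{t\,{\cal S}(y_j)-h\eta-\frac\Lambda2|y_j|\Big\},\label{onebody}\\
{\cal S}(y)&=\Re S(\eta+iy)-\int\Re S(iy+ix)\beta_\eta(x)dx .\nonumber
\end{align}

\emph{Step 4: one-body terms.} We claim that
\begin{equation}
{\cal S}(y)\le\eta S'(0)+C\eta^3-c\eta\min\{y^2,1\}.
\label{claim}
\end{equation}
By Lemma \ref{lemS}(a) there is $\delta_0>0$ such that $\Re S(iy)=0$ for $|y|\le2\delta_0$, and $\Re S'(\epsilon+iy)\le S'(0)+C\epsilon^2-cy^2$ for $|y|\le\delta_0$ and $0\le\epsilon\le\eta$. If $\delta\le\delta_0$, this proves (\ref{claim}) for $|y|\le\delta_0$.

For $|y|\ge\delta_0$, parts (b) and (c) of the lemma give $\Re S(\eta+iy)-\Re S(iy)\le\eta(S'(0)-2c_0)$, with $c_0>0$ independent of $\delta$. By part (c), (\ref{moment}) and the evenness of $\beta_\eta$, replacing $\Re S(iy)$ by its $\beta_\eta$-average costs at most $C\eta\delta^\alpha$. Choosing $\delta\le\delta_0$ with $C\delta^\alpha\le c_0$ proves (\ref{claim}).

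Since $h\eta=t\eta S'(0)+s\sigma$ and $t\eta^3=\tau$, the lemma follows from (\ref{onebody}) and (\ref{claim}) with $\Lambda=2C_1+2$.
\end{proof}

\subsection{Summation of the Series}

Write $w_j=\eta(1+i\hat y_j)$. Then $N\eta\min\{y_j^2,1\}=\min\{\hat y_j^2,N^{2/3}\}$.

Suppose first that $\log^2N<p\le N$. If at least half of the $\hat y_j$ lie outside $[-p^{1/3},p^{1/3}]$, the bound of Lemma \ref{global} contains a factor $e^{-cp^{5/3}}$. Otherwise divide this interval into intervals of length at most $1$. At least $cp^{5/3}$ pairs $j<l$ then satisfy $|\hat y_j-\hat y_l|\le1$. Each such pair contributes a factor at most $1/\sqrt5$ to $D_p^*$, so $D_p^*\le e^{-cp^{5/3}}$. Note that $p^2\eta^2\le N^{-1/3}p^{5/3}$. By (\ref{gram}) and Lemma \ref{global}, the $p$-th term of (\ref{series}) is thus at most $N^{Cp}e^{-cp^{5/3}}$ in modulus. The sum of these bounds tends to $0$.

If $p\le\log^2N$, the region where some $|\hat y_j|$ exceeds $\log^2N$ contributes at most $N^{Cp}e^{-c\log^4N}$, again by Lemma \ref{global}. The sum of these bounds also tends to $0$.

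On the remaining region Lemma \ref{local} and dominated convergence apply. Therefore
$$
\lim\mathbb{E}[\Theta(X_1(t)+h)]=\sum_{p=0}^\infty\frac{(-1)^p}{p!}\int_{(1+i\R)^p}\det\Big[\frac1{\omega_j+\omega_l}\Big]\prod_je^{\sigma^3\omega_j^3/3-s\sigma\omega_j}\frac{d\omega_j}{2\pi i}.
$$
Rescale $\omega_j$ by $\sigma$. Then insert $1/(\omega+\omega')=\int_0^\infty e^{-x(\omega+\omega')}dx$ and ${\rm Ai}(x)=\int e^{\omega^3/3-x\omega}d\omega/(2\pi i)$. The series becomes (\ref{F1}).

Finally, $\Theta$ is the distribution function of a Gumbel variable ${\cal G}$. If ${\cal G}$ is independent of $X$, then $\mathbb{E}[\Theta(X_1(t)+h)]=\mathbb{P}[-X_1(t)+{\cal G}\le h]$. Since $N^{-1/3}{\cal G}\to0$ and $F_1$ is continuous, Theorem \ref{main} follows. \qed

\appendix
\section{Proof of (\ref{mean})}

We follow the resolvent method of Haagerup and Thorbj{\o}rnsen \cite{HT05}. Let $d=1+|m-n|$ and $\epsilon=\Re w\in(0,1]$. For the matrix (\ref{matrix}) put $\mathsf G=(w+\mathsf M)^{-1}$, so that $\|\mathsf G\|_{\rm op}\le1/\epsilon$. Put $\tilde\xi=w+(2t)^{-1}E\tr\mathsf G$, so that $\Re\tilde\xi\ge\epsilon$. Gaussian integration by parts gives
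$$
E[\mathsf{HG}]=(2t)^{-1}E[(\tr\mathsf G)\mathsf G-\mathsf G^{T}\mathsf G],
$$
and the Gaussian Poincar\'e inequality gives ${\rm Var}(\tr\mathsf G)\le C\epsilon^{-4}$. Hence $(\tilde\xi+\mathsf A)E\mathsf G=I+O(N^{-1}\epsilon^{-3})$ in operator norm. Multiply by $(\tilde\xi+\mathsf A)^{-1}$, take the trace, and compare the sum over the $\pm b_l$ with an integral. The result is
$$
H(\tilde\xi)=w+O(dN^{-1}\epsilon^{-4}).
$$
If this error bound is at most $\epsilon/2$, then $\tilde\xi\in{\cal D}$. As $|\xi'|\le C\epsilon^{-2}$ on $\Re w\ge\epsilon/2$, we get $|\tilde\xi-\xi(w)|\le CdN^{-1}\epsilon^{-6}$. Otherwise the same inequality follows from the trivial bound $|\tilde\xi-\xi(w)|\le C/\epsilon$.

Thus the Stieltjes transform of $\bE_m\sum_l(\delta_{k_l}+\delta_{-k_l})-t\mu$ is at most $Cd\epsilon^{-6}$ at distance $\epsilon$ from the real axis. The Helffer--Sj\"ostrand formula, with an almost analytic extension of order $6$, gives (\ref{mean}) for $g$ supported in a fixed compact interval. A smooth cutoff extends it to all $g$, because $P[\|\mathsf M\|_{\rm op}>x]\le e^{-cNx^2}$ for $x\ge C$. \qed

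\begin{thebibliography}{99}
\bibitem{BBC20} Barraquand, G., Borodin, A., Corwin, I.: Half-space Macdonald processes. Forum Math. Pi {\bf 8}, e11 (2020)
\bibitem{Bia97} Biane, P.: On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. {\bf 46}, 705--718 (1997)
\bibitem{BC14} Borodin, A., Corwin, I.: Macdonald processes. Probab. Theory Relat. Fields {\bf 158}, 225--400 (2014)
\bibitem{BCF14} Borodin, A., Corwin, I., Ferrari, P.L.: Free energy fluctuations for directed polymers in random media in 1+1 dimension. Commun. Pure Appl. Math. {\bf 67}, 1129--1214 (2014)
\bibitem{CW14} Claeys, T., Wang, D.: Random matrices with equispaced external source. Commun. Math. Phys. {\bf 328}, 1023--1077 (2014)
\bibitem{FS05} Ferrari, P.L., Spohn, H.: A determinantal formula for the GOE Tracy--Widom distribution. J. Phys. A {\bf 38}, L557--L561 (2005)
\bibitem{Fis84} Fisher, M.E.: Walks, walls, wetting, and melting. J. Stat. Phys. {\bf 34}, 667--729 (1984)
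\bibitem{HT05} Haagerup, U., Thorbj{\o}rnsen, S.: A new application of random matrices: ${\rm Ext}(C^*_{\rm red}(F_2))$ is not a group. Ann. Math. {\bf 162}, 711--775 (2005)
\bibitem{IMS22} Imamura, T., Mucciconi, M., Sasamoto, T.: Solvable models in the KPZ class: approach through periodic and free boundary Schur measures. arXiv:2204.08420
\bibitem{KR80} Karlin, S., Rinott, Y.: Classes of orderings of measures and related correlation inequalities I. J. Multivar. Anal. {\bf 10}, 467--498 (1980)
\bibitem{Kat12a} Katori, M.: Survival probability of mutually killing Brownian motions and the O'Connell process. J. Stat. Phys. {\bf 147}, 206--223 (2012)
\bibitem{Kat12} Katori, M.: System of complex Brownian motions associated with the O'Connell process. J. Stat. Phys. {\bf 149}, 411--431 (2012)
\bibitem{KT02} Katori, M., Tanemura, H.: Scaling limit of vicious walks and two-matrix model. Phys. Rev. E {\bf 66}, 011105 (2002)
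\bibitem{KT13} Katori, M., Tanemura, H.: Complex Brownian motion representation of the Dyson model. Electron. Commun. Probab. {\bf 18}, no.~4 (2013)
\bibitem{LC12} Le Doussal, P., Calabrese, P.: The KPZ equation with flat initial condition and the directed polymer with one free end. J. Stat. Mech. P06001 (2012)
\bibitem{Led01} Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
\bibitem{OCo12} O'Connell, N.: Directed polymers and the quantum Toda lattice. Ann. Probab. {\bf 40}, 437--458 (2012)
\bibitem{OSZ14} O'Connell, N., Sepp\"al\"ainen, T., Zygouras, N.: Geometric RSK correspondence, Whittaker functions and symmetrized random polymers. Invent. Math. {\bf 197}, 361--416 (2014)
\bibitem{OQR17} Ortmann, J., Quastel, J., Remenik, D.: A Pfaffian representation for flat ASEP. Commun. Pure Appl. Math. {\bf 70}, 3--89 (2017)
\bibitem{PEDZ07} Prats Ferrer, A., Eynard, B., Di Francesco, P., Zuber, J.-B.: Correlation functions of Harish-Chandra integrals over the orthogonal and the symplectic groups. J. Stat. Phys. {\bf 129}, 885--935 (2007)
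\bibitem{Sas05} Sasamoto, T.: Spatial correlations of the 1D KPZ surface on a flat substrate. J. Phys. A {\bf 38}, L549--L556 (2005)
\bibitem{Sta01} Stade, E.: Mellin transforms of ${\rm GL}(n,\R)$ Whittaker functions. Amer. J. Math. {\bf 123}, 121--161 (2001)
\bibitem{Tho24} Thoma, E.: Overcrowding and separation estimates for the Coulomb gas. Commun. Pure Appl. Math. {\bf 77} (2024)
\bibitem{TW96} Tracy, C.A., Widom, H.: On orthogonal and symplectic matrix ensembles. Commun. Math. Phys. {\bf 177}, 727--754 (1996)
\end{thebibliography}

\end{document}
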